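# Sharp logarithmic bounds on posterior divergence times and tree length for $n$ sequences

Claude

*Autonomous unpublished manuscript*

*Keywords:* Bayesian estimation; Phylogenetic tree; Reversible Markov process; Spectral gap

**Abstract**

For two binary sequences of length $k$, Mihaescu and Steel showed that an exponential prior keeps the posterior divergence time below about $\frac12\log k$, whatever the data. We determine how far this bound extends to a fixed number $n$ of sequences, under a reversible model with spectral gap $\lambda$ and independent, identical exponential priors on the edge lengths. Given a binary topology, the largest posterior mean distance between two leaves $j$ edges apart is $\lceil j/2\rceil\lambda^{-1}\log k+O(1)$. When every binary topology has positive prior probability, the largest posterior mean length of the whole tree is $\frac{n}{2\lambda}\log k+O(1)$, provided that no decay rate of the process lies strictly between $\lambda$ and $2\lambda$. For every model that violates this condition, we construct data that exceed the bound once $n$ is large enough.

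## 1. Introduction

Suppose that we are handed $n$ aligned sequences of length $k$, and that we fit an evolutionary tree to them by Bayesian inference. The sequences need not have come from the model being fitted. How long can they make the inferred tree, and how far apart can they push two of its leaves?

We use the standard model of molecular systematics, without a clock. A tree $\theta=(\tau,t)$ has an unrooted binary topology $\tau$ on $n$ labelled leaves, and a length $t_e$ on each of its $N=2n-3$ edges. Sites evolve independently under a stationary, irreducible, reversible process on finitely many states (at least two), with known rate matrix $Q$. The prior gives every topology positive probability, and given the topology the lengths are independent exponentials of rate $\psi>0$. The *divergence time* $T_{ab}$ is the length of the path between leaves $a$ and $b$, and the *tree length* is $S=\sum_e t_e$.

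Let $\lambda$ be the smallest non-zero eigenvalue of $-Q$, and let $\lambda'$ be the next distinct eigenvalue, with $\lambda'=\infty$ if there is none. Put
$$\mu=\min(\lambda',2\lambda),\qquad V=\frac{\log k}{\lambda},\qquad U=\frac{\log k}{\mu},$$
so that $V/2\le U<V$.

For $n=2$ and the symmetric two-state process, where $\lambda=2$, Mihaescu and Steel [1] proved that the posterior mean divergence time is at most $(1+o(1))V$ for all data. They left the case of more sequences for future work. Applying such a bound to each edge separately gives $jV$ for a path of $j$ edges and $(2n-3)V$ for the tree. We show that the edges cannot all be this long at once, and that the extreme values over all data $D$ are as follows.

* If $a$ and $b$ are $j$ edges apart in $\tau$, then $\max_D\mathbb E[T_{ab}\mid D,\tau]=\lceil j/2\rceil V+O(1)$ (Corollary 2 and Theorem 7).
* If $\lambda'\ge2\lambda$, then $\max_D\mathbb E[S\mid D]=nV/2+O(1)$ (Theorems 3 and 8).
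* If $\lambda'<2\lambda$, then $\max_D\mathbb E[S\mid D]$ lies between $(n-2-o(1))U$ and $(n-2)U+V+O(1)$ (Theorems 3 and 8).

In the last case the length available per sequence is set by $\lambda'$ instead of the spectral gap. Hence the bound $nV/2+O(1)$ holds for every $n$ if and only if $\lambda'\ge 2\lambda$. All two-state models and the Jukes–Cantor model satisfy this condition. Kimura's two-parameter model with positive rates satisfies it exactly when the transition/transversion rate ratio is $1$ or at least $3$. At ratio $2$ the bound fails for all $n\ge9$.

When the topology is unknown, we also find that $\max_D\mathbb E[T_{ab}\mid D]\sim(n-1)V/2$ for odd $n$. Two gaps remain. For even $n\ge4$ we only place this last coefficient of $V$ between $(n-1)/2$ and $n/2$, and for $\lambda'<2\lambda$ our bounds on $S$ differ by about $V$. The extremal data are constructed, and are not claimed to be typical of the model.

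Mathews and Schmidler [2] sharpened the bound of [1] for two sequences with few mismatches, allowing dependent sites. For larger trees, the asymptotics of the marginal likelihood have been studied when the data agree with the model [3,4], and overly long posterior trees have been investigated in practice [5,6]. These works do not give bounds on trees that are uniform in the data. We borrow the chord depth of an edge, and the idea of pruning deep edges, from work on forest reconstruction [7,8]. Spectral expansions of the likelihood along one edge appear in [9,10]. In particular, Dinh and Matsen [9] showed that a second non-zero eigenvalue can create extra stationary points, an effect related to our last example.

We end this section with some notation. Throughout, $k$ is sufficiently large. Positive constants $c,C$, and those implied by $O(\cdot)$, may depend on $n$, $Q$ and the prior, but not on $k$ or $D$. Let $\pi$ be the stationary distribution, $P_t=\mathrm e^{tQ}$, $K_t(x,y)=P_t(x,y)/\pi(y)$ and $K_\infty=1$. By irreducibility, $K_t\ge c$ for $t\ge1$. By reversibility there is a fixed kernel $\Phi$ with
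$$K_t=1+\mathrm e^{-\lambda t}\Phi+O(\mathrm e^{-\mu t}).\tag{1}$$
A site pattern $\sigma$ has probability $p_\theta(\sigma)=R_\theta(\sigma)\prod_a\pi(\sigma_a)$, where
$$R_\theta(\sigma)=\mathbb E\prod_{e=vw}K_{t_e}(x_v,x_w).\tag{2}$$
Here $x_a=\sigma_a$ at the leaves, and the interior states are independent with law $\pi$.

We normalize the likelihood as $L(\theta)=\prod R_\theta(\sigma)$, the product being over the $k$ sites. Integrals in $\mathrm d\theta$ include a sum over topologies. With $Z=\int L\,\mathrm e^{-\psi S}\mathrm d\theta$, the posterior density is at most $CL\,\mathrm e^{-\psi S}/Z$. Finally, $T_{\min}=\min_{a\ne b}T_{ab}$.

## 2. Upper bounds on divergence times for any data

Two adjacent edges together obey the same bound as a single edge.

**Theorem 1.** *There is a constant $C$, depending only on $Q$ and $\psi$, with the following property. Let $X$ be the length of one edge of $\tau$, or the sum of the lengths of two adjacent edges. Then for all $k\ge C$, all data $D$ and all $s\ge0$,*
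$$\mathbb P[X>V+s\mid D,\tau]\le C\mathrm e^{-\psi s/2}.$$

**Proof.** By (1), $K_t=1+O(1/k)$ for $t\ge V$. Moving one length within $[V,\infty]$ therefore changes $L$ by a bounded factor. On the event $\{t_e>V+s\}$, the translation $t_e\mapsto t_e-s$ multiplies the posterior density by at least $c\,\mathrm e^{\psi s}$. The image of this event has probability at most one, so
$$\mathbb P[t_e>V+s\mid D,\tau]\le C\mathrm e^{-\psi s}.\tag{3}$$

Now let $e,f,g$ be the edges at an interior vertex, and let $x,y,z$ be the states at their other ends. Averaging over the state at this vertex in (2) produces the factor
$$\sum_wP_{t_g}(z,w)K_{t_e}(w,x)K_{t_f}(w,y)=K_{t_e+t_g}(z,x)\,K_{t_f+t_g}(z,y)+O(\mathrm e^{-\lambda(t_e+t_f)}).$$
Indeed, the main term is the product of the means of $K_{t_e}(\cdot,x)$ and $K_{t_f}(\cdot,y)$ under $P_{t_g}(z,\cdot)$, and (1) bounds their covariance. If $t_e,t_f\ge1$ and $t_e+t_f\ge V$, the relative error is $O(1/k)$.

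The main term is unchanged by the translation
$$(t_e,t_f,t_g)\mapsto(t_e-s,\ t_f-s,\ t_g+s),$$
which reduces $S$ by $s$. On the event $\{t_e+t_f>V+2s+1,\ \min(t_e,t_f)\ge s+1\}$, this translation therefore multiplies the posterior density by at least $c\,\mathrm e^{\psi s}$. So the event has probability at most $C\mathrm e^{-\psi s}$.

On the rest of $\{t_e+t_f>V+2s+1\}$, one of the two lengths exceeds $V+s$, and (3) applies. Thus $\mathbb P[t_e+t_f>V+2s+1\mid D,\tau]\le C\mathrm e^{-\psi s}$, which gives the theorem. □

**Corollary 2.** *If $a$ and $b$ are $j$ edges apart in $\tau$, then for all data,*
$$\mathbb E[T_{ab}\mid D,\tau]\le\lceil j/2\rceil(V+C),$$
*where $C$ depends only on $Q$ and $\psi$. Consequently $\mathbb E[T_{ab}\mid D]\le\lfloor n/2\rfloor(V+C)$.*

**Proof.** Divide the path into $\lceil j/2\rceil$ pieces of at most two consecutive edges, and integrate the bound of Theorem 1 for each piece. For the second statement, use $j\le n-1$ and average over $\tau$. □

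## 3. Upper bounds on the tree length for any data

**Theorem 3.** *Let $\Gamma=V+(n-2)U$. For all data $D$ and all $s\ge0$,*
$$\mathbb P[S>\Gamma+s\mid D]\le C\mathrm e^{-\psi s/2}.$$
*In particular $\mathbb E[S\mid D]\le\Gamma+C$, where $\Gamma=nV/2$ if $\lambda'\ge2\lambda$.*

The proof cuts a tree into short pieces and then rejoins them economically. It uses two lemmas. For an edge $e$, let $h_e\in[0,\infty]$ be the sum of the distances from each end of $e$ to the nearest leaf on its own side. The *depth* of $e$ is $t_e+h_e$, the length of the shortest leaf-to-leaf path through $e$. To *cut* an edge is to give it length $\infty$.

**Lemma 4.** *Fix all lengths other than $t=t_e$ in $(0,\infty]$. There is a number $\alpha$, independent of $t$, such that $|\alpha|\le Ck\mathrm e^{-\lambda h_e}$ and*
$$\log L(t)=\log L(\infty)+\alpha\mathrm e^{-\lambda t}+O(1)\qquad\text{whenever } t>0,\ t+h_e\ge U.$$
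*In particular, cutting an edge of depth at least $V$ changes $\log L$ by $O(1)$.*

**Proof.** Fix a site. For a rooted subtree, let $u(x)$ be the probability of its leaf states given root state $x$, scaled to have mean one under $\pi$. Then $0\le u\le1/\min\pi$. In $L^2(\pi)$ write $u=1+u_1+u_2$, where $u_1$ lies in the eigenspace of $\lambda$ and $u_2$ lies in the sum of the higher eigenspaces. If the nearest leaf is at distance $h$ from the root, we claim that
$$\|u_1\|\le C\mathrm e^{-\lambda h},\qquad\|u_2\|\le C\mathrm e^{-\mu h}.\tag{4}$$

We use induction on the subtree. The claim is trivial when $h$ is bounded, and so it holds for a single leaf. Adding an edge of length $t$ above the root replaces $u$ by $P_tu$ and $h$ by $h+t$. This preserves (4), since $\lambda'\ge\mu$.

Identifying the roots of two subtrees gives $u=u'u''/\langle u',u''\rangle$ and $h=\min(h',h'')$. Since $2\lambda\ge\mu$,
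$$u'u''=1+u_1'+u_1''+O(\mathrm e^{-\mu h}),\qquad\langle u',u''\rangle=1+O(\mathrm e^{-\mu h}).$$
These imply (4) when $h$ exceeds a constant, which completes the induction.

Now let $u,u'$ correspond to the two sides of $e$. The ratio of the pattern probabilities at lengths $t$ and $\infty$ is
$$\langle u,P_tu'\rangle=1+\mathrm e^{-\lambda t}\langle u_1,u_1'\rangle+O(\mathrm e^{-\mu(t+h_e)}),$$
where $|\langle u_1,u_1'\rangle|\le C\mathrm e^{-\lambda h_e}$. For $t+h_e\ge U$, both the error term and the square of the middle term are $O(1/k)$. Take logarithms and sum over the sites. □

**Lemma 5.** *Every tree satisfies $S\ge nT_{\min}/2$. Moreover, fix $\kappa>0$ and let $G=\exp(-\kappa\mathrm e^{\lambda(W-T_{\min})}-\psi S)$. Uniformly in $W\in\mathbb R$ and $y\ge0$,*
$$\int_{S>nW/2+y}G\,\mathrm d\theta\le C(1+y)^N\mathrm e^{-\psi(nW/2+y)},\qquad\int(W-T_{\min})_+\,G\,\mathrm d\theta\le C\mathrm e^{-\psi nW/2}.$$

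**Proof.** A walk around a plane drawing of the tree traverses each edge twice. The $n$ distances between consecutive leaves therefore sum to $2S$, which proves the first statement.

Any two leaves are consecutive in some drawing. So if $T_{\min}\ge x$ and $S\le nx/2+z$, then every $T_{ab}$ lies in $[x,x+2z]$. For a given topology the edge lengths are linear functions of the $T_{ab}$, so these trees have volume $O(z^N)$.

Partition the trees by the integers $i=\lfloor(W-T_{\min})_+\rfloor$ and $m=\lceil S-nW/2\rceil$. Taking $x=W-i-1$ shows that a part is empty unless $m\ge-n(i+1)/2$, and that its volume is $O((|m|+i+1)^N)$. On that part,
$$G\le C\exp(-\kappa\mathrm e^{\lambda i}-\psi m-\psi nW/2).$$
Summing over $i\ge0$ and $m>y$ gives the first bound. Multiplying by $i+1$ and summing over all parts gives the second. □

**Proof of Theorem 3.** Theorem 1 covers $n=2$, so let $n\ge3$. Consider trees with pendant lengths in $[V/2,V/2+1]$ and interior lengths in $(0,1]$. All their edges have depth at least $V$, and cutting all edges gives $L=1$. Lemma 4 therefore yields
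$$Z\ge c\,\mathrm e^{-\psi nV/2}.\tag{5}$$
Our main claim is that, for some constant $\delta>0$ and all $M\ge U+1$,
$$\int_{S\le M}L\,\mathrm d\theta\le CM^{2N}\left(k^{-\delta}\mathrm e^{\psi\Gamma}Z+1\right),\tag{6}$$
and that the term $1$ can be omitted if the integral is restricted to $T_{\min}\le U$.

*Step 1: Cutting.* Fix $\tau$. Call an edge *settled* if its length is at most $1$, or its length is infinite, or its depth is at most $U+1$. An unsettled edge lies on no leaf-to-leaf path of length at most $U+1$. Changing its length thus cannot unsettle another edge, and cannot destroy the property $T_{\min}\le U$.

Let $\omega$ be Lebesgue measure on $(0,M]$ together with a unit mass at $\infty$. Number the edges. Let $A_i$ be the set of length vectors in $((0,M]\cup\{\infty\})^i\times(0,M]^{N-i}$ whose first $i$ edges are settled. We show that
$$\int_{A_{i-1}}L\,\mathrm d\omega^N\le CM\int_{A_i}L\,\mathrm d\omega^N.\tag{7}$$

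Fix every length except the length $t$ of the $i$th edge $e$, and put $t_0=\max(0,U-h_e)$. Then $e$ is settled exactly when $t\le t_0+1$ or $t=\infty$. Settled values in the section of $A_{i-1}$ also belong to the section of $A_i$. If the section of $A_{i-1}$ contains an unsettled value, then by the observation above the section of $A_i$ is all of $(0,t_0+1]\cup\{\infty\}$. Since $\alpha\mathrm e^{-\lambda t}$ is monotone, Lemma 4 gives
$$L(t)\le C\left(L(\infty)+\int_{t_0}^{t_0+1}L(t')\,\mathrm dt'\right)\qquad\text{for }t>t_0+1.$$
Integration proves (7). The same argument applies with both sides restricted to $T_{\min}\le U$.

Iterating (7) bounds the contribution of $\tau$ to the left side of (6) by $CM^N\sum_IJ_I$. Here $J_I$ is the integral of $L$ over the part of $A_N$ where $I$ is the set of infinite edges.

*Step 2: Rejoining.* Fix $I$. Deleting $I$ partitions the leaves into $r$ blocks, which span disjoint subtrees $\tau_1,\dots,\tau_r$. The likelihood $L$ is the product of the likelihoods of these subtrees.

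The subtrees have total length at most $(n-r)U+C$. To see this, form a graph on the leaves by linking those at distance at most $U+1$. Linked leaves lie in the same block, so a spanning forest of this graph has at most $n-r$ links. An edge of depth at most $U+1$ separates two linked leaves, and hence separates the ends of some link in the forest. Such edges therefore have total length at most $(n-r)(U+1)$. Every other finite edge has length at most $1$.

If $r=n$, then $L=1$ and $J_I\le M^N$. This case does not occur when $T_{\min}\le U$. If $r=1$, then $I$ is empty and $S\le(n-1)U+C$, so
$$J_I\le C\mathrm e^{\psi(\Gamma-(V-U))}Z.$$

Suppose now that $1<r<n$, and put $\Delta=U/(4N)$. We choose a root in each $\tau_i$. A single leaf is its own root. Any other $\tau_i$ has a vertex of degree two, where an edge of $\tau$ leaves it, and we take one such vertex. Split the domain of $J_I$ into two cases.

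(a) Every edge of every $\tau_i$ has length at most $3\Delta$. The total length of the subtrees is then at most $3U/4\le(n-r)U-\Delta$.

(b) Some such edge is longer than $3\Delta$. We split further according to the first such edge $g$. In the subtree containing $g$ we use a different root, namely a new vertex on $g$ at distance $z\in[\Delta,2\Delta]$ from a fixed end. This root is at distance at least $\Delta$ from every leaf.

Discard everything outside the $\tau_i$, and suppress their vertices of degree two other than the roots. Identify the roots with the leaves of a fixed binary tree on $r$ leaves. Give this joining tree pendant lengths in $[V/2,V/2+1]$ and interior lengths in $(0,1]$; if $r=2$, give its one edge a length in $[V,V+1]$. In case (b), shorten the joining edge at the special root by $\Delta$.

The result is a binary tree $\theta'$ on all $n$ leaves. Since $U\ge V/2$, in both cases
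$$S(\theta')\le(n-r)U+rV/2-\Delta+C\le\Gamma-\Delta+C.$$
Every joining edge has depth at least $V$. Cutting these edges in turn shows, by Lemma 4, that the original likelihood is at most $CL(\theta')$.

We integrate this inequality over the old finite lengths, the joining lengths and, in case (b), the variable $z$. The added variables range over a set of measure at least one. In case (b), replace $(t_g,z)$ by $(z,t_g-z)$, which preserves volume. The lengths of $\theta'$ are then sums over disjoint non-empty groups of variables. Once these sums are fixed, at most $N$ variables remain free, each in $(0,M]$. The image measure thus has density at most $M^N$, and so
$$J_I\le CM^N\int_{S\le\Gamma-\Delta+C}L\,\mathrm d\theta\le CM^N\mathrm e^{\psi(\Gamma-\Delta)}Z.$$
Both $\Delta$ and $V-U$ are positive multiples of $\log k$. This proves (6) and its restricted form.

Apply (6) with $M=\Gamma+s+i$ to the trees with $M-1<S\le M$, and sum over $i\ge1$. We obtain
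$$\mathbb P[S>\Gamma+s\mid D]\le C(\log k)^{2N}\left(k^{-\delta}+\frac{\mathrm e^{-\psi\Gamma}}{Z}\right)\mathrm e^{-\psi s/2},\tag{8}$$
where the second term in the bracket can be omitted for the part of the event with $T_{\min}\le U$. If $\mu<2\lambda$, then $\Gamma-nV/2$ is a positive multiple of $\log k$, and the theorem follows from (5) and (8).

*Step 3: The case $\mu=2\lambda$.* Here $\Gamma=nV/2$, and it remains to treat the trees with $T_{\min}>U=V/2$. For these, $\rho:=\mathrm e^{-\lambda T_{\min}}<k^{-1/2}$.

Write each factor in (2) as $1+(K_{t_e}-1)$, and expand over subsets $F$ of the edges. The term for $F$ vanishes if an interior vertex has degree one in $F$. The path between leaves $a$ and $b$ contributes $K_{T_{ab}}(\sigma_a,\sigma_b)-1$. Any other non-empty $F$ that contributes is a forest with at least three tips, all of them leaves. Walking around its components shows that it has length at least $3T_{\min}/2$, so its term is $O(\rho^{3/2})$. Consequently,
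$$\log L=k\sum_{a<b}\beta_{ab}\,\mathrm e^{-\lambda T_{ab}}+O(k\rho^{3/2}),\tag{9}$$
where $\beta_{ab}=O(1)$ is the average of $\Phi(\sigma_a,\sigma_b)$ over the sites.

Let $\beta=\max\beta_{ab}$, attained, say, by the leaves $1,2$. Define $w\in[0,V/8]$ by letting $\mathrm e^{-\lambda w}$ be the point of $[k^{-1/8},1]$ nearest to $-\beta$. Then $\beta\ge-C\mathrm e^{-\lambda w}$ always, and $\beta\le-\mathrm e^{-\lambda w}$ if $w<V/8$.

Take the trees used for (5), with a topology in which $1$ and $2$ have a common neighbour. Shorten their two pendant edges by $w/2$ each, and lengthen the third edge at that neighbour by $w/2$. Now $T_{12}\ge V-w$, all other distances are at least $V$, and $\rho\le k^{-7/8}$. By (9), $L\ge c$ on these trees. Hence
$$Z\ge c\,\mathrm e^{-\psi(\Gamma-w/2)}.\tag{10}$$

If $w=V/8$, then (8) and (10) finish the proof. Otherwise, since $\rho^{1/2}<k^{-1/4}$ and $\mathrm e^{-\lambda w}>k^{-1/8}$, equation (9) gives
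$$\log L\le-\tfrac12k\rho\,\mathrm e^{-\lambda w}=-\tfrac12\mathrm e^{\lambda(V-w-T_{\min})}.$$
Apply Lemma 5 with $W=V-w$ and $y=s+nw/2$, and use (10):
$$\mathbb P[S>\Gamma+s,\ T_{\min}>U\mid D]\le C(1+s+w)^N\mathrm e^{-\psi s-\psi w/2}\le C\mathrm e^{-\psi s/2}.\qquad\square$$

## 4. Lower bounds for extremal data

All our examples come from one construction. Choose a target tree $\theta^*$ with lengths in $[0,\infty]$, whose non-zero pattern probabilities $p_*(\sigma)$ are bounded below by a constant. Choose also a function $f$ on patterns with $|f|\le1/4$. Both may depend on $k$. Write $\mathbb E_\theta$ and $\mathbb E_*$ for expectations over one site under $\theta$ and $\theta^*$.

The *tilted data* for $(\theta^*,f)$ have pattern counts
$$k\,p_*(\sigma)\,\bigl(1+f(\sigma)-\mathbb E_*f\bigr),$$
each rounded up or down so that the total is still $k$. Let $H^2=\sum_\sigma(\sqrt{p_\theta(\sigma)}-\sqrt{p_*(\sigma)})^2$.

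**Lemma 6.** *For the tilted data and every $\theta$,*
$$\log\frac{L(\theta)}{L(\theta^*)}\le C-k\left(\mathbb E_*f-\mathbb E_\theta f+\tfrac12H^2\right).\tag{11}$$
*If also $S(\theta^*)=O(\log k)$, then with posterior probability $1-O(1/k)$,*
$$\mathbb E_*f-\mathbb E_\theta f+\tfrac12H^2\le C\,\frac{\log k}{k}.\tag{12}$$

**Proof.** On the support of $p_*$, put $z=p_\theta/p_*$ and use $\log z\le z-1-(\sqrt z-1)^2$. The right side is bounded, so the rounding costs only $O(1)$. With $q=1+f-\mathbb E_*f\ge1/2$, the left side of (11) is therefore at most
$$C+k\sum_{p_*>0}q\left[p_\theta-p_*-(\sqrt{p_\theta}-\sqrt{p_*})^2\right].$$
The bracket vanishes where $p_*=0$, so we may sum over all patterns. This gives (11).

Next, $P_{t+s}\ge\mathrm e^{-Cs}P_t$ entrywise, since the process may stay where it is for time $s$. Thus
$$\text{lengthening each edge by at most }1/k\text{ multiplies }L\text{ by at least }c.\tag{13}$$
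If $S(\theta^*)=O(\log k)$, it follows that $Z\ge k^{-B}L(\theta^*)$ for a constant $B$. The trees with $L(\theta)\le k^{-B-1}L(\theta^*)$ then have posterior probability $O(1/k)$. All other trees satisfy (12), by (11). □

Fix an eigenfunction $\varphi$ of $-Q$ for $\lambda$, of norm one in $L^2(\pi)$. The function $\varphi_{ab}(\sigma)=\varphi(\sigma_a)\varphi(\sigma_b)$ satisfies
$$\mathbb E_\theta\varphi_{ab}=\rho_{ab}:=\mathrm e^{-\lambda T_{ab}}.$$
Below, $\kappa>0$ is a constant small enough to ensure $|f|\le1/4$.

**Theorem 7.** *Let $I$ be a set of edges of $\tau$, no two of which share a vertex. There are data $D$ such that $\mathbb E[t_e\mid D,\tau]\ge V-C$ for every $e\in I$. Consequently, if $a$ and $b$ are $j$ edges apart,*
$$\max_D\mathbb E[T_{ab}\mid D,\tau]=\lceil j/2\rceil V+O(1).$$

**Proof.** After $I$ is deleted, each interior vertex still has degree at least two. So every component contains a leaf, and every remaining edge lies between two leaves of its component.

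Let $\theta^*$ have topology $\tau$, with length $\infty$ on $I$ and $0$ elsewhere. For each $e\in I$ choose leaves $a_e,b_e$ in the two components joined by $e$, and take the tilted data for $f=-\kappa\sum_{e\in I}\varphi_{a_eb_e}$. With $S_0=\sum_{e\notin I}t_e$, we have
$$\mathbb E_*f-\mathbb E_\theta f\ge\kappa\sum_{e\in I}\mathrm e^{-\lambda(t_e+S_0)}.$$
If $S_0>0$, some two leaves $x,y$ of one component have $T_{xy}\ge S_0/N$. Under $\theta^*$ their states always agree, so
$$H^2\ge\mathbb P_\theta[\sigma_x\ne\sigma_y]\ge c\,\mathbb E_\theta(\varphi(\sigma_x)-\varphi(\sigma_y))^2=2c(1-\rho_{xy}).$$
Thus $H^2\ge c\min(S_0,1)$.

By (1) and (13), $L\ge cL(\theta^*)$ when the lengths in $I$ lie in $[V,V+1]$ and the others are at most $1/k$. The normalizing integral for $\tau$ is therefore at least $cL(\theta^*)k^{|I|-N}\mathrm e^{-\psi|I|V}$.

It follows from (11) that $\mathbb P[S_0>1\mid D,\tau]\le k^C\mathrm e^{-ck}$. On $\{S_0\le1\}$, use the variables $y_e=t_e-V$ for $e\in I$ and $y_e=kt_e$ otherwise. By (11) again, their posterior density is at most
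$$C\prod_{e\in I}\exp(-c\,\mathrm e^{-\lambda y_e}-\psi y_e)\prod_{e\notin I}\mathrm e^{-cy_e}.$$
This function does not depend on $k$, and it has finite moments on $\mathbb R^{|I|}\times(0,\infty)^{N-|I|}$. Hence $\mathbb E[(V-t_e)_+\mid D,\tau]\le C$ for each $e\in I$.

For the last statement, let $I$ consist of the first, third, fifth, … edges of the path from $a$ to $b$, and apply Corollary 2. □

Theorem 7 also shows why Theorem 3 needs the topology to be free. A caterpillar with $n\ge5$ leaves has $n-2$ pendant edges with no vertex in common. Conditional on that topology, the posterior mean of $S$ can reach $(n-2)V-O(1)$, which exceeds $nV/2$. We now return to the posterior over all topologies.

**Theorem 8.** *Let $n\ge3$ and $\ell=\log k-2\log\log k$.*

*(i) There are data with $\mathbb E[S\mid D]\ge nV/2-C$.*

*(ii) There are data for which $T_{1n}\ge\frac{n-1}{2\lambda}\ell-C$ with posterior probability $1-O(1/k)$.*

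*(iii) If $\lambda'<2\lambda$, there are data for which $S\ge\frac{n-2}{\lambda'}\ell$ with posterior probability $1-O(1/k)$.*

**Proof.** (i) Let all lengths of $\theta^*$ be infinite, so that $L(\theta^*)=1$, and take $f=-\kappa\sum_{a<b}\varphi_{ab}$. By (11),
$$L\le C\exp(-\kappa\mathrm e^{\lambda(V-T_{\min})}).$$
Lemma 5 and (5) give $\mathbb E[(V-T_{\min})_+\mid D]\le C$. The result follows from $S\ge nT_{\min}/2$.

(ii) Put $W=\ell/(2\lambda)$ and $x=\mathrm e^{-\lambda W}=(\log k)/\sqrt k$. Let $\theta^*$ be the caterpillar with leaves $1,\dots,n$ in order. Give the pendant edges of $2,\dots,n-1$ length zero, and give all other edges length $W$. Its pattern probabilities are bounded below. Take
$$f=-\frac1{\log k}\sum_{i=1}^{n-2}\varphi_{i,i+2}.$$
Since $\mathbb E_*f=-(n-2)(\log k)/k$, inequality (12) implies that $\rho_{i,i+2}\le Cx^2$ and $H=o(x)$. By the Cauchy–Schwarz inequality,
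$$|\rho_{i,i+1}-x|=|\mathbb E_\theta\varphi_{i,i+1}-\mathbb E_*\varphi_{i,i+1}|\le CH.$$
So every tree satisfying (12), whatever its topology, has
$$T_{i,i+1}=W+o(1),\qquad T_{i,i+2}\ge2W-C.$$

We show by induction that $T_{1,i+1}\ge T_{1i}+W-C$. This is clear for $i=1$. For $i\ge2$, the four-point condition for tree metrics [11] states that
$$T_{1i}+T_{i-1,i+1}\le\max\left(T_{1,i-1}+T_{i,i+1},\ T_{1,i+1}+T_{i-1,i}\right).$$
The left side exceeds the first entry of the maximum, because $T_{1i}\ge T_{1,i-1}$ by induction and $T_{i-1,i+1}>T_{i,i+1}$. It is therefore at most the second entry, which gives the inductive step. Summing over $i$ proves (ii).

(iii) Put $W=\ell/\lambda'$ and $\nu=\lambda'/\lambda$, and call the leaves $a,b,1,\dots,n-2$. In $\theta^*$, join $a$ to $b$ by a path of $n-1$ edges of length one. Attach leaf $i$ to the $i$th interior vertex of this path by an edge of length $W$. All lengths are at least one, so the pattern probabilities are bounded below.

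Let $\chi$ be an eigenfunction of norm one for $\lambda'$, and define $\chi_{xy}$ in the same way as $\varphi_{xy}$. Then $\mathbb E_\theta\chi_{xy}=\rho_{xy}^\nu$. Let $\mathcal P$ be the set of pairs of leaves that contain $a$ or $b$. With stars denoting values in $\theta^*$, take
$$f=\kappa\sum_{xy\in\mathcal P}\left[\nu(\rho^*_{xy})^{\nu-1}\varphi_{xy}-\chi_{xy}\right].$$
Then
$$\mathbb E_*f-\mathbb E_\theta f=\kappa\sum_{xy\in\mathcal P}(\rho^*_{xy})^\nu\,\gamma(\rho_{xy}/\rho^*_{xy}),\qquad\gamma(z)=z^\nu-\nu z+\nu-1.$$
On $[0,\infty)$ the function $\gamma$ is convex and non-negative, and it vanishes only at $1$. Also $(\rho^*_{xy})^\nu\ge c(\log k)^2/k$ for every pair in $\mathcal P$. Hence (12) forces $\gamma(\rho_{xy}/\rho^*_{xy})=O(1/\log k)$, and so $T_{xy}=T^*_{xy}+o(1)$, for all these pairs.

In any tree with these distances, the path from leaf $i$ first meets the path from $a$ to $b$ at distance
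$$\tfrac12(T_{ai}+T_{ab}-T_{bi})=i+o(1)$$
from $a$. Its length up to that point is
$$\tfrac12(T_{ai}+T_{bi}-T_{ab})=W+o(1).$$
The $n-2$ meeting points are distinct, so these paths share no edge. Therefore $S\ge(n-2)W+n-1-o(1)$, which proves (iii). □
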